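# A Short Proof of the Two-Edge-Connected Group Steiner Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-edge-connected group Steiner problem we are given an undirected $n$-vertex graph with nonnegative edge costs, a root, and $q$ groups of vertices. We want a cheapest subgraph in which some vertex of each group has two edge-disjoint paths to the root. Gupta, Krishnaswamy and Ravi gave a randomized $O(\log^2 n\log q)$-approximation on backboned graphs and a randomized $\tilde O(\log^3 n\log q)$-approximation on general graphs, by rounding a linear program in two stages. Does the second path really require a new relaxation and a new rounding analysis?

We show that it does not. We put new weights on the edges of a spanning tree and make one call to an algorithm for the ordinary group Steiner problem on trees. Both bounds then follow from a telescoping sum.

## 1 Introduction

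The group Steiner problem is well understood on trees, where Garg, Konjevod and Ravi [8] gave an $O(\log n\log q)$-approximation. Its two-edge-connected version, 2-ECGS, seems to need more, since a tree offers only one path to each vertex.

Gupta, Krishnaswamy and Ravi [10] approached it by fixing a low-stretch spanning tree $T$. They choose a subtree $R$ that contains the root and meets every group, and they buy fundamental cycles to cover the edges of $R$. The difficulty is that one cycle covers many edges, so the cost of covering $R$ is not a sum over the edges of $R$. Their solution has four parts:

- a linear program with variables for both edges and cycles;
- a modified run of the rounding procedure of [8], with the edge variables grouped into levels;
- a fractional cover of the resulting random subtree, whose expected cost is bounded using those levels;
- a second rounding, based on total unimodularity.

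We replace all four by one lemma: *up to a factor $O(\log n)$, the cost of covering a rooted subtree is a sum of fixed edge weights.* To find the weights, cut $T$ into heavy paths. Give each edge the amount by which it increases the cost of covering its heavy path from the top. A rooted subtree meets each heavy path in a prefix, so its weight telescopes to the cost of covering these prefixes separately. Covering them separately loses only a factor $O(\log n)$, because each cycle shares edges with only that many heavy paths.

In Section 3 we use this to prove the main theorem of [10] (Theorem 3.1 there), with the same ratios on backboned and on general graphs. Once $T$ is chosen, the reduction is deterministic and combinatorial. We quote two approximation results: the group Steiner algorithm on trees [8] and low-stretch spanning trees [1]. The original proof uses both, and neither concerns two-connectivity. We need only their statements.

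In Section 4 we apply the same weights to the $k$-2EC problem and save a logarithmic factor over the bound in [10]. We do not treat the results of [10] on distinct representatives, facility location or buy-at-bulk.

### 1.1 Related Work

**1.1.1 Fault-tolerant group Steiner problems.** Khandekar, Kortsarz and Nutov [13] studied several such problems independently of [10]. Later work allows higher connectivity, either when the paths may end at different vertices of a group [4, 6] or on graphs of bounded treewidth [3].

Belgi and Nutov [2] and Nutov [16] combine low-stretch trees with simple reductions to singly connected problems. In particular, Nutov reduces 2-connected domination to the group Steiner problem, by a step that needs unit costs. We know of no earlier simplification of the proof in [10] for arbitrary costs.

**1.1.2 Tree augmentation.** Covering tree edges by non-tree edges is the classical tree augmentation problem [7]. The closest precedent for our argument is due to Naor, Umboh and Williamson [15]. They note that the heavy paths of Sleator and Tarjan [17] reduce online tree augmentation to path augmentation at a loss of $O(\log n)$.

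We take that idea from [15], and the use of a low-stretch tree with its fundamental cycles from [9, 10]. Our addition is the observation that, for rooted subtrees, the costs of the path problems can be written exactly as sums of edge weights. This lets an algorithm for single connectivity choose the subtree.

**1.1.3 Recent work on the two quoted results.** A preprint of Hajiaghayi [11] gives spanning trees of expected stretch $O(\log n)$. A preprint of Hajiaghayi and Yun [12] gives a deterministic $O(\log n\log q)$-approximation for the singly connected group Steiner problem on general graphs. Either can be substituted into our reduction, but we rely on neither.

## 2 Backboned Graphs

Throughout, $G=(V,E)$ is an undirected graph with $n$ vertices, costs $c:E\to\mathbb R_{\ge0}$ and a root $r$. Parallel edges are allowed. A subgraph *2-edge-connects* $v$ to $r$ if it contains two edge-disjoint $r$–$v$ paths; this holds trivially for $v=r$. Logarithms in asymptotic bounds are taken to be at least 1, and $\tilde O$ hides powers of $\log\log n$.

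### 2.1 Backboned Graphs and Low-Stretch Trees

Let $T$ be a spanning tree of $G$, rooted at $r$. Write $P_T(u,v)$ for the tree path between $u$ and $v$, and $d_T(u,v)$ for its cost. A *rooted subtree* is a subtree of $T$ that contains $r$; we identify it with its edge set.

The edges outside $T$ are called *links*. A link $f=\{u,v\}$ has the fundamental cycle $O_f=\{f\}\cup P_T(u,v)$, whose cost is $c(O_f)=c(f)+d_T(u,v)$.

**Definition 2.1 ([9, 10]).** The graph $G$, given together with $T$, is *backboned* with *base tree* $T$ if $d_T(u,v)\le c(f)$ for every link $f=\{u,v\}$.

In a general graph, a weaker inequality holds in expectation.

**Theorem 2.1 (Abraham, Bartal and Neiman [1]).** *Given a connected graph with nonnegative edge costs, one can sample in polynomial time a spanning tree $T$ such that $\mathbb E[d_T(u,v)]\le\sigma\,c(f)$ for every edge $f=\{u,v\}$, where $\sigma=\tilde O(\log n)$.*

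### 2.2 A Covering Lemma

A link $f$ *covers* the tree edges of $O_f$. A set $F$ of links covers $A\subseteq E(T)$ if each edge of $A$ is covered by some link of $F$. Define
$$H_F=\bigcup_{f\in F}O_f,\qquad \pi(F)=\sum_{f\in F}c(O_f),\qquad \operatorname{cov}(A)=\min\{\pi(F): F\text{ covers }A\}.$$
We call $\pi(F)$ the *price* of $F$. Clearly $c(H_F)\le\pi(F)$.

The next lemma is standard (compare [7] and [10, Lemma 2.1]).

**Lemma 2.1 (Covering Lemma).** *Let $T$ be any spanning tree and $v$ any vertex.*

*(a) If a subgraph $H$ 2-edge-connects $v$ to $r$, then the links of $H$ cover $P_T(r,v)$.*

*(b) If a set $F$ of links covers $P_T(r,v)$, then $H_F$ 2-edge-connects $v$ to $r$.*

*Proof.* (a) Let $e\in P_T(r,v)$. One of the two $r$–$v$ paths in $H$ avoids $e$, so it has an edge $f\ne e$ joining the two components of $T-e$. This edge is a link, and $e\in O_f$.

(b) The graph $H_F$ contains $P_T(r,v)$. It is a union of cycles, so it has no bridge. Hence no single edge separates $r$ from $v$ in $H_F$, and Menger's theorem gives the two paths. ∎

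## 3 2-Edge-Connected Group Steiner

An instance of 2-ECGS consists of $G$, $c$, $r$ and groups $g_1,\dots,g_q\subseteq V$. A subgraph is feasible if it 2-edge-connects at least one vertex of each group to $r$. Let $\mathsf{Opt}$ be a feasible subgraph of minimum cost.

We may assume that $G$ is connected and has no bridge. Indeed, two edge-disjoint paths with the same ends never use a bridge. So we can delete all bridges and restrict the graph and the groups to the component of $r$; if a group becomes empty, the instance is infeasible. A backboned graph stays backboned, because bridges are tree edges that lie on no fundamental cycle. Under this assumption every edge of every spanning tree is covered by some link, so $\operatorname{cov}$ is finite.

We reduce 2-ECGS to the following result.

**Theorem 3.1 (Garg, Konjevod and Ravi [8]).** *Given an $n$-vertex rooted tree with nonnegative edge weights and $q$ nonempty groups, a randomized polynomial-time algorithm finds a rooted subtree that meets every group and has expected weight at most $\alpha=O(\log n\log q)$ times the minimum.*

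(The version with constant success probability implies this one. Run it $O(\log q)$ times, also form the $q$-approximation that joins each group to the root by a lightest path, and keep the lightest feasible subtree.)

### 3.1 Reweighting the Tree

Fix any spanning tree $T$, and put $\lambda=2+2\log_2 n$. A *downward path* leads from a vertex to one of its descendants. We first recall the heavy path decomposition [17].

**Lemma 3.1 (Heavy Paths).** *In polynomial time, $E(T)$ can be partitioned into a family $\mathcal Q$ of downward paths such that every path in $T$ shares edges with at most $\lambda$ members of $\mathcal Q$.*

*Proof.* At each vertex that has children, choose one child with the largest subtree and call the edge to it *heavy*. Form $\mathcal Q$ by continuing each edge with the heavy edge directly below it, if there is one.

A downward path passes from one member of $\mathcal Q$ to another only when it takes a non-heavy edge. Each such step at least halves the size of the current subtree, so the path meets at most $1+\log_2 n$ members. Every path in $T$ is the union of at most two downward paths. ∎

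Let $Q\in\mathcal Q$ have edges $e_1,\dots,e_m$ from top to bottom. Its *prefixes* are the sets $Q_j=\{e_1,\dots,e_j\}$ for $0\le j\le m$. Define
$$w(e_j)=\operatorname{cov}(Q_j)-\operatorname{cov}(Q_{j-1}).\tag{3.1}$$
These weights are nonnegative, since a cover of $Q_j$ also covers $Q_{j-1}$.

The weights are computed by the usual recurrence for covering by intervals. The edges of $Q$ covered by a link $f$ are consecutive; if there are any, let $e_{s(f)}$ be the first. Then $\operatorname{cov}(Q_0)=0$ and
$$\operatorname{cov}(Q_j)=\min_{f\text{ covers }e_j}\Big(c(O_f)+\operatorname{cov}(Q_{s(f)-1})\Big),$$
because a set of links covers $Q_j$ exactly when it contains a link $f$ covering $e_j$ and its other links cover $Q_{s(f)-1}$. In polynomial time we thus obtain $w$ and a minimum-price cover of every prefix.

**Lemma 3.2 (Reweighting Lemma).** *For every rooted subtree $R$:*

*(a) a cover of $R$ of price at most $w(R)$ can be found in polynomial time;*

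*(b) $w(R)\le\lambda\,\pi(F)$ for every cover $F$ of $R$.*

*In particular, $\operatorname{cov}(R)\le w(R)\le\lambda\operatorname{cov}(R)$.*

*Proof.* If $R$ contains an edge, it contains every edge above it. So $R\cap Q$ is a prefix of $Q$ for each $Q\in\mathcal Q$, and (3.1) telescopes to
$$w(R)=\sum_{Q\in\mathcal Q}\operatorname{cov}(R\cap Q).\tag{3.2}$$

For (a), take the union of the minimum-price covers of these prefixes.

For (b), let $F_Q$ be the set of links of $F$ that cover some edge of $Q$. Then $F_Q$ covers $R\cap Q$. By Lemma 3.1, each link lies in at most $\lambda$ of the sets $F_Q$. Hence (3.2) gives $w(R)\le\sum_Q\pi(F_Q)\le\lambda\,\pi(F)$. ∎

### 3.2 An Approximation Algorithm for 2-ECGS

**3.2.1 The algorithm.**

> **Algorithm 1: 2-ECGS**
>
> 1. If $G$ is backboned, **let** $T$ be its base tree. Otherwise **sample** $T$ by Theorem 2.1.
> 2. **Compute** the weights $w$ of (3.1).
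> 3. **Run** the algorithm of Theorem 3.1 on $(T,w)$ with groups $g_1,\dots,g_q$, obtaining a rooted subtree $R$.
> 4. **Return** $H_F$, where $F$ is the cover of $R$ from Lemma 3.2(a).

**3.2.2 Analysis.** Every step takes polynomial time. It remains to check feasibility and cost.

**Theorem 3.2 (2-ECGS Theorem).** *For undirected graphs with nonnegative edge costs, Algorithm 1 always returns a feasible solution to a feasible instance of 2-ECGS. Its expected cost is $O(\log^2 n\log q)\,c(\mathsf{Opt})$ on backboned graphs and $\tilde O(\log^3 n\log q)\,c(\mathsf{Opt})$ on general graphs.*

*Proof.* The subtree $R$ contains a vertex $v$ of each group, together with the path $P_T(r,v)$. Since $F$ covers $R$, Lemma 2.1(b) shows that $H_F$ is feasible. By Lemma 3.2(a), $c(H_F)\le\pi(F)\le w(R)$.

For each $i$, let $r_i\in g_i$ be a vertex that $\mathsf{Opt}$ 2-edge-connects to $r$. Then $R^*=\bigcup_i P_T(r,r_i)$ is a rooted subtree that meets every group. By Lemma 2.1(a), it is covered by the set $F^*$ of links of $\mathsf{Opt}$. Theorem 3.1 and Lemma 3.2(b) now give
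$$\mathbb E\big[c(H_F)\mid T\big]\;\le\;\alpha\,w(R^*)\;\le\;\alpha\lambda\,\pi(F^*)\;\le\;\alpha\lambda\sum_{f=\{u,v\}\in\mathsf{Opt}}\big(c(f)+d_T(u,v)\big).$$

On a backboned graph the last sum is at most $2c(\mathsf{Opt})$, so the ratio is at most $2\alpha\lambda=O(\log^2 n\log q)$.

On a general graph, Theorem 2.1 bounds the expectation of the sum by $(1+\sigma)c(\mathsf{Opt})$, so the ratio is at most $(1+\sigma)\alpha\lambda=\tilde O(\log^3 n\log q)$. ∎

**Remark.** No choice of nonnegative weights on $T$ improves Lemma 3.2 by more than a constant factor in the worst case. Let $T$ be a complete binary tree of height $h$ with edges of cost 0, and join the root to each leaf by a link of cost 1. This graph is backboned.

Suppose that $w(R)\ge\operatorname{cov}(R)$ for all rooted subtrees $R$, and let $W_j$ be the total weight of the $2^j$ edges on level $j$. Covering the first $i$ levels takes $2^i$ links, so $W_1+\dots+W_i\ge2^i$. The average weight of a root-to-leaf path is therefore
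$$\sum_{j=1}^h2^{-j}W_j\;\ge\;\frac12\sum_{i=1}^h2^{-i}(W_1+\dots+W_i)\;\ge\;\frac h2=\Omega(\log n),$$
although each such path has a cover of price 1.

## 4 The k-2EC Problem

The weights $w$ do not depend on the groups, so they also serve other rules for choosing the subtree. In the $k$-2EC problem we are given a set of terminals and an integer $k$. We want a cheapest subgraph that 2-edge-connects at least $k$ terminals to $r$.

On a tree, a lightest rooted subtree with at least $k$ terminals can be found exactly by dynamic programming. For each vertex $v$ and count $j$, record the least weight of a subtree with top vertex $v$ and exactly $j$ terminals, merging the children of $v$ one at a time. We use this in Step 3 of Algorithm 1.

**Theorem 4.1.** *For undirected graphs with nonnegative edge costs, $k$-2EC has a deterministic $O(\log n)$-approximation on backboned graphs, and a randomized algorithm of expected ratio $\tilde O(\log^2 n)$ on general graphs.*

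*Proof.* Remove bridges as in Section 3. Let $r_1,\dots,r_k$ be distinct terminals that an optimal solution 2-edge-connects to $r$. The proof of Theorem 3.2 then applies with $\alpha=1$, and with "contains at least $k$ terminals" in place of "meets every group". ∎

The corresponding ratios in [10, Theorem 6.1] are $O(\log^2 n)$ and $\tilde O(\log^3 n)$. Theorem 4.1 does not improve the best known ratio on general graphs: $O(\log n\log k)$ is known by other methods [5, 14], and Nutov [16] obtains $\tilde O(\log^2 n)$ through a node-weighted quota problem.
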